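# A Zero–One Law for Worst-Case Forgetting in Imprecise Continuous-Time Hidden Markov Chains with Positive Output Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the inferences of an *imprecise continuous-time hidden Markov chain* eventually stop depending on its initial model. The state space is finite, and the output distributions are precise, with strictly positive densities. We measure this dependence by the largest expected difference between two updated lower expectations after $n$ observations. The worst case is taken over hidden paths, queries, additional evidence about the current state, and pairs of initial models within a given Hilbert distance. Our main result is a zero–one law: this quantity either tends to zero or takes its largest possible value for every $n$. We deduce a condition on a single observation that guarantees forgetting, uniformly over all dynamics. For Gaussian outputs with a common covariance matrix, such uniform forgetting holds if and only if the means are in convex position, and it has order $n^{-1/2}$ if they are affinely independent. Finally, we construct an ergodic four-state chain with linearly independent output densities that does not forget.

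## 1. Introduction

A hidden Markov chain describes a system whose state can only be seen through noisy measurements. To estimate that state, one must specify the dynamics, the measurement noise and an initial distribution. The last is often the hardest to assess. The theory of *filter stability* gives conditions under which its influence wears off as measurements accumulate.

An *imprecise continuous-time Markov chain* (ICTMC) replaces the rate matrix and the initial distribution by sets of such objects. Krak, De Bock and Siebes (2017b) added output variables to this model, obtaining the *imprecise continuous-time hidden Markov chain* (ICTHMC), and showed how to compute its updated lower expectations.

In this paper, we ask when these lower expectations forget the set of initial distributions. Stability results for precise filters do not settle this. The process that determines an updated lower expectation is selected after all the data have been seen, and it need not resemble the process that produced them.

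For finite state spaces and strictly positive output densities, we show that worst-case forgetting is either asymptotically complete or entirely absent (Theorem 2). This reduces an asymptotic question to one about finitely many observations, and yields a sufficient condition that involves only the output model (Theorem 4). For Gaussian outputs with a common covariance matrix, this condition is also necessary for forgetting uniformly over all dynamics. It then says that no mean lies in the convex hull of the others (Theorem 5). Forgetting can fail even for one fixed ergodic chain, with two fixed precise initial distributions and data generated by a member of the model (Theorem 7).

All proofs are in the appendix, which starts with the lemmas that several of them share.

### 1.1 Related Work

For precise filters, there are two main routes to stability. The first uses the mixing of the hidden chain, often through Hilbert's projective metric (Atar and Zeitouni, 1997; Le Gland and Mevel, 2000; Baxendale et al., 2004). Kaijser's (1975) unstable filter for an ergodic chain relies on noiseless outputs. The second route uses observability, of which linear independence of the output densities is the simplest case, and requires the data to come from the filter's own dynamics (van Handel, 2009). Berk (1966) showed that posteriors can oscillate indefinitely when the data do not come from the model.

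For imprecise chains without observations, loss of memory is well understood (de Cooman et al., 2009; Škulj and Hable, 2013; De Bock, 2017). Caprio et al. (2025) study iterated maps on sets of probabilities. They obtain contraction for contractive Markov semigroups, and point out that a positive likelihood does not itself provide strict projective contraction. Cohen (2016) and Allan (2020) develop robust filters in which models are penalised according to the data, which is a different updating rule. We know of no earlier forgetting theorem for the updated lower expectations of an ICTHMC.

The form of our main result recalls the zero–two law of Ornstein and Sucheston (1970), although its proof is different. We borrow the device of resampling coordinates from Efron and Stein (1981). Our $n^{-1/2}$ bound is an anti-concentration inequality in the spirit of Erdős (1945).

## 2. Preliminaries

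We fix a state space $\mathcal X$ with $2\le d<\infty$ elements, and write $\mathcal L(\mathcal X)$ for the real functions on it. Functions are column vectors and mass functions are row vectors. Products and inequalities of functions are pointwise, and $h^+$ and $h^-$ are the positive and negative parts of $h$.

### 2.1 Imprecise Continuous-Time Markov Chains

A *rate set* $\mathcal Q$ is a non-empty, bounded, convex set of rate matrices with separately specified rows. An *initial model* $\mathcal M$ is a non-empty set of probability mass functions on $\mathcal X$. The corresponding ICTMC $\mathbb P_{\mathcal Q,\mathcal M}$ consists of the processes, Markovian or not, that are consistent with both (Krak et al., 2017a).

Let $[\underline Qh](x):=\inf_{Q\in\mathcal Q}[Qh](x)$ and
$$\underline T_t:=\lim_{j\to\infty}\bigl(I+\tfrac tj\underline Q\bigr)^j .$$
The map $t\mapsto\underline T_th$ is the unique solution of $\dot u=\underline Qu$ that starts at $h$. The operator $\underline T_t$ is monotone, superadditive and non-negatively homogeneous, and satisfies $\underline T_th\ge\min h$ (Škulj, 2015; De Bock, 2017).

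Let $\mathcal T_t$ be the set of stochastic matrices $T$ such that $Th\ge\underline T_th$ for all $h$. By the lower envelope theorem (Walley, 1991), applied to each row, every $h$ has some $T\in\mathcal T_t$ with $Th=\underline T_th$.

### 2.2 Updated Lower Expectations

In state $x$, the output has a distribution $\nu_x$ on a measurable space $\mathcal Y$. **We assume throughout that every $\nu_x$ has a strictly positive density $\psi(\cdot\mid x)$ with respect to a common $\sigma$-finite measure.** The outputs may be discrete or continuous. We write $g_y:=\psi(y\mid\cdot)\in\mathcal L(\mathcal X)$.

Suppose that $y=(y_1,\dots,y_n)$ is observed at times $t_1<\dots<t_n$, with $t_1>t_0:=0$. We also allow one further piece of evidence about $X_{t_n}$, with a strictly positive likelihood $v\in\mathcal L(\mathcal X)$. Ordinary filtering is the case $v=1$. The updated lower expectation of $f\in\mathcal L(\mathcal X)$ is
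$$\underline{\mathbb E}_{\mathcal M}[f\mid y,v]:=\inf_{P\in\mathbb P_{\mathcal Q,\mathcal M}}
\frac{\mathbb E_P\bigl[(vf)(X_{t_n})\prod_kg_{y_k}(X_{t_k})\bigr]}{\mathbb E_P\bigl[v(X_{t_n})\prod_kg_{y_k}(X_{t_k})\bigr]} .$$

Krak et al. (2017b, Sections 4 and 5) show that this is the largest $\mu$ for which $\inf_{p\in\mathcal M}ph_0\ge0$, where $h_n:=v(f-\mu)$ and
$$h_{k-1}:=\underline T_{t_k-t_{k-1}}(g_{y_k}h_k).\tag{1}$$
To obtain a forward version, let $G_k$ be the diagonal matrix with diagonal $g_{y_k}$, and put
$$W_0:=\mathcal M,\qquad W_k:=\{wTG_k:\ w\in W_{k-1},\ T\in\mathcal T_{t_k-t_{k-1}}\}.\tag{2}$$
Since $\inf_{w\in W_k}wh_k$ does not depend on $k$,
$$\underline{\mathbb E}_{\mathcal M}[f\mid y,v]=\inf_{w\in W_n}\frac{w(vf)}{wv}.\tag{3}$$

## 3. Forgetting the Initial Model

### 3.1 The Coefficient of Memory

A chain that never moves cannot recover from assigning initial probability zero to a state. We therefore compare initial models that are at a finite Hilbert distance. Two mass functions $p,p'$ are *$\delta$-close* if $\kappa p\le p'\le\kappa e^\delta p$ for some $\kappa>0$. Two initial models are $\delta$-close if every element of either is $\delta$-close to some element of the other.

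A *setting* consists of a non-empty family of rate sets and a non-empty set of allowed waiting times $t_k-t_{k-1}$. One extreme is a single rate set, observed at regular intervals. The other is the *unrestricted setting*, in which all rate sets and waiting times are allowed.

**Definition 1.** Fix an output model and a setting. For $n\ge1$ and $\delta>0$, the *coefficient of memory* is
$$\varepsilon_n(\delta):=\sup\ \mathbb E\,\bigl|\underline{\mathbb E}_{\mathcal M}[f\mid Y,v]-\underline{\mathbb E}_{\mathcal M'}[f\mid Y,v]\bigr|,$$
where $Y_1,\dots,Y_n$ are independent and $Y_k\sim\nu_{x_k}$. The supremum runs over all allowed rate sets and observation times, all $\delta$-close $\mathcal M$ and $\mathcal M'$, all $0\le f\le1$ and $v>0$, and all paths $x_1,\dots,x_n$. We say that *forgetting holds* if $\varepsilon_n(\delta)\to0$ for every $\delta>0$.

Outputs are conditionally independent given the hidden path. The coefficient therefore bounds the expected difference under every hidden process, whether or not that process belongs to the model.

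### 3.2 A Zero–One Law

Before anything is observed, two $\delta$-close mass functions can differ by $\tanh(\delta/4)$ on an event. Our main result says that this discrepancy is either eventually lost or retained in full.

**Theorem 2.** For every output model with strictly positive densities and every setting, exactly one of the following holds:

1. $\varepsilon_n(\delta)\to0$ for every $\delta>0$;
2. $\varepsilon_n(\delta)=\tanh(\delta/4)$ for every $n\ge1$ and every $\delta>0$.

To prove forgetting, it is thus enough to find one pair $(n,\delta)$ with $\varepsilon_n(\delta)<\tanh(\delta/4)$. For classical coefficients of ergodicity, such statements follow from submultiplicativity and come with exponential decay. Here the decay can be polynomial, as Proposition 6 will show.

The proof uses imprecision in an essential way. Given a chain with some persistent memory, we pool the posteriors for many alternative observation histories into one new initial model. We show that this model has an updated lower probability that is almost independent of the next observations, but fully sensitive to the initial model.

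## 4. Forgetting under Arbitrary Dynamics

### 4.1 Responsive Output Models

For a non-empty set $\mathcal C$ of mass functions and an event $A\subseteq\mathcal X$, consider the lower probability after a single observation,
$$\underline P_{\mathcal C}(A\mid y):=\inf_{p\in\mathcal C}\frac{p(g_y\mathbb I_A)}{pg_y}.$$

**Definition 3.** An output model is *responsive* if there are no $\mathcal C$ and $A$ such that $\underline P_{\mathcal C}(A\mid y)=\frac12$ for almost all $y$.

If only singletons $\mathcal C$ were allowed, this would say exactly that the output densities are linearly independent.

**Theorem 4.** If an output model with strictly positive densities is responsive, then forgetting holds in the unrestricted setting, and hence in every setting.

No ergodicity is required, and the observation times may be arbitrarily dense or sparse.

For finite $\mathcal Y$, responsiveness can be checked by finitely many linear programmes. It fails exactly when there is an event $A$ with the following property: for each $y$, some mass function gives $A$ posterior probability $\frac12$ after $y$, and at least $\frac12$ after every other output.

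### 4.2 Gaussian Outputs

The points $m_x$, $x\in\mathcal X$, are in *convex position* if no $m_x$ belongs to the convex hull of $\{m_{x'}:x'\ne x\}$.

**Theorem 5.** Let $\nu_x=N(m_x,\Sigma)$, with a common positive definite $\Sigma$. The following are equivalent:

1. the means are in convex position;
2. the output model is responsive;
3. forgetting holds in the unrestricted setting.

Gaussian densities with a common covariance and distinct means are always linearly independent. Nevertheless, scalar outputs of this kind fail the criterion as soon as there are three states. The reason is that one density is then proportional to a weighted geometric mean of two others, and a geometric mean is a lower envelope of linear functions. In two dimensions, any number of distinct means on a circle satisfies the criterion.

### 4.3 The Speed of Forgetting

A stronger condition gives a rate. Call an output model *separating* if there is some $\kappa>0$ such that every non-empty $A\subsetneq\mathcal X$ has events $O_A,O'_A\subseteq\mathcal Y$ of positive measure with
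$$\frac{g_{y'}(a)}{g_y(a)}\ge e^\kappa\,\frac{g_{y'}(b)}{g_y(b)}\qquad\text{for all }y\in O_A,\ y'\in O'_A,\ a\in A,\ b\notin A.\tag{4}$$

**Proposition 6.** For a separating output model with strictly positive densities, there is a constant $K$ such that, in every setting,
$$\varepsilon_n(\delta)\le K(1+\delta)\,n^{-1/2}.$$
Gaussian outputs with a common positive definite covariance and affinely independent means are separating. For these outputs, $\liminf_n\sqrt n\,\varepsilon_n(\delta)>0$ in the unrestricted setting, for every $\delta>0$.

## 5. An Ergodic Chain That Does Not Forget

The suprema in Definition 1 allow the initial models and the hidden path to change with $n$. Our last result shows that memory can persist without this freedom.

An ICTMC is *ergodic* if $\underline T_th$ converges to a constant function for every $h$. By De Bock's (2017) reachability criterion, this is the case whenever $\mathcal Q$ contains an irreducible rate matrix.

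**Theorem 7.** Let $\mathcal X=\{1,2,3,4\}$, $t_k=k$ and $\nu_x=N(m_x,1)$, for any $m_1<m_2<m_3<m_4$. There are

- a rate set $\mathcal Q$ containing an irreducible matrix $Q^*$, with stationary distribution $p$,
- a strictly positive mass function $p'$, a function $f$ and a number $\epsilon>0$

with the following property. If the hidden process is the stationary Markov chain with rate matrix $Q^*$, then
$$\mathbb P\Bigl(\underline{\mathbb E}_{\{p\}}[f\mid Y,1]-\underline{\mathbb E}_{\{p'\}}[f\mid Y,1]\ge\epsilon\Bigr)\ge0.99\qquad\text{for every }n\ge1.$$

Without observations, this ICTMC forgets its initial model. The precise filter based on $Q^*$ also forgets, exponentially fast, because $e^{Q^*}$ is strictly positive. It is the combination of imprecision and observations that preserves the initial distribution.

## 6. Conclusions and Future Work

For finite ICTHMCs with strictly positive output densities, worst-case forgetting obeys a zero–one law. Responsive outputs force forgetting under all dynamics. For Gaussian outputs with a common covariance, responsiveness is equivalent both to uniform forgetting and to convex position of the means.

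We have not shown that responsiveness is necessary for general output models, and Theorem 4 gives no rate. In particular, we do not know whether the order $n^{-1/2}$ holds for all means in convex position. It would also be useful to have an effective test that decides between the two alternatives of Theorem 2 for a given rate set.

## Appendix A. Notation and Globally Required Lemmas

Let $\sigma(s):=1/(1+e^{-s})$, extended continuously to $[-\infty,\infty]$. Multiplying $g_y$ by a positive number does not affect any inference. Except in Appendix D, we scale it so that $\max g_y=1$. The sets $O_C:=\{y:g_y\ge e^{-C}\}$ then increase to $\mathcal Y$ as $C\to\infty$.

An *experiment* of length $n$ consists of an allowed rate set, allowed observation times, an initial model, a path $x_1,\dots,x_n$ and a function $h_n\in\mathcal L(\mathcal X)$. Its observations $Y_k\sim\nu_{x_k}$ are independent. With $h_k$ and $W_k$ given by (1) and (2), define
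$$R_k:=\inf\Bigl\{\log\frac{wh_k^+}{wh_k^-}:\ w\in W_k,\ wh_k^->0\Bigr\}\in[-\infty,\infty],$$
where $\inf\emptyset=\infty$. For real $s$,
$$R_k\ge s\iff\Gamma_k(s):=\inf_{w\in W_k}w(e^{-s}h_k^+-h_k^-)\ge0.\tag{5}$$
Since $\Gamma_k(s)$ is continuous in the likelihoods, $R_k$ is measurable.

Note that $W_k$ depends only on $Y_1,\dots,Y_k$, and $h_k$ only on $Y_{k+1},\dots,Y_n$. This gives the following property.

**(L)** If one of $Y_1,\dots,Y_k$ is changed from one value in $O_C$ to another, then $R_k$ changes by at most $2C$. Infinite values do not change.

**Lemma 8.** For all observations, either $R_0\ge\dots\ge R_n\ge0$ or $R_0\le\dots\le R_n<0$.

*Proof.* Write $D_sh:=e^{-s}h^+-h^-$ and $\underline T:=\underline T_{t_k-t_{k-1}}$. Then
$$\Gamma_k(s)=\inf_{w\in W_{k-1}}w\,\underline TD_s(g_{Y_k}h_k),\qquad \Gamma_{k-1}(s)=\inf_{w\in W_{k-1}}w\,D_s\underline T(g_{Y_k}h_k).$$
For $s\ge0$ we have $D_sh=\min\{h,e^{-s}h\}$. Monotonicity and homogeneity give $\underline TD_s\le D_s\underline T$, so $\Gamma_k(s)\le\Gamma_{k-1}(s)$. For $s\le0$ we have $D_sh=\max\{h,e^{-s}h\}$, and the inequalities are reversed. The claim follows from (5). ∎

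**Lemma 9.** Let $\mathcal M,\mathcal M'$ be $\delta$-close, $0\le f\le1$ and $0\le a<1$. If
$$\underline{\mathbb E}_{\mathcal M}[f\mid Y,v]+a<\mu\le\underline{\mathbb E}_{\mathcal M'}[f\mid Y,v],$$
then the experiment with initial model $\mathcal M$ and $h_n=v(f-\mu)$ satisfies $-\delta\le R_0\le R_n<\log(1-a)$.

*Proof.* By (3), some $w\in W_n$ has $wh_n<-a\,wv\le-a\,wh_n^-$. Hence $R_n<\log(1-a)$, and Lemma 8 gives $R_0\le R_n$. Furthermore, $p'h_0\ge0$ for all $p'\in\mathcal M'$. Every $p\in\mathcal M$ is $\delta$-close to such a $p'$, so $e^\delta ph_0^+\ge ph_0^-$. ∎

The next lemma shows that, on average over $k$, the law of $R_k$ is almost unaffected by a bounded reweighting of the most recent observations. The reweighting may depend on the later observations.

**Lemma 10.** Let $1\le L\le n$. For $k=L,\dots,n$, let $\xi_k$ be a function of $Y_{k-L+1},\dots,Y_n$ with $|\xi_k|\le B$ and $\mathbb E[\xi_k\mid Y_{k+1},\dots,Y_n]=0$. Then every monotone $\chi:[-\infty,\infty]\to[0,1]$ satisfies
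$$\Bigl|\sum_{k=L}^n\mathbb E[\chi(R_k)\xi_k]\Bigr|\le4B\sqrt{Ln}.$$

*Proof.* Let $k_1<\dots<k_j$ be the indices in one residue class modulo $L$. The sums $M_i:=\xi_{k_i}+\dots+\xi_{k_j}$ form a martingale as $i$ decreases. By Doob's inequality, $\mathbb E\max_i|M_i|\le2B\sqrt j$.

By Lemma 8, the sequence $Z_i:=\chi(R_{k_i})$ is monotone for every outcome. Summation by parts gives
$$\Bigl|\sum_iZ_i\xi_{k_i}\Bigr|=\Bigl|Z_1M_1+\sum_{i\ge2}(Z_i-Z_{i-1})M_i\Bigr|\le2\max_i|M_i|.$$
Take expectations, sum over the residue classes and apply the Cauchy–Schwarz inequality. ∎

## Appendix B. Proofs of the Results in Section 3

We first show that a large family of observation sequences has a small representative subfamily, which can be selected without knowing the earlier observations.

**Lemma 11.** Let $\Omega$ be a finite non-empty set. For each $\omega\in\Omega$, let $\mathcal P_\omega$ be a set of non-negative matrices such that, for every $u\in\mathcal L(\mathcal X)$, some $\Pi\in\mathcal P_\omega$ minimises all coordinates of $\Pi u$. Denote this minimum by $\underline U_\omega u$.

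Let $h\in\mathcal L(\mathcal X)$, $t>0$ and $J\in\mathbb N$. Suppose that $u_\omega:=\underline U_\omega h^+$ satisfies $u_{\omega'}\le e^{Jt}u_\omega$ for all $\omega,\omega'$. Then there is a set $\Omega_*\subseteq\Omega$ of at most $dJ^d$ elements with the following property. For every set $W$ of non-negative row vectors, the numbers
$$S^\omega:=\inf\Bigl\{\log\frac{w\Pi h^+}{w\Pi h^-}:\ w\in W,\ \Pi\in\mathcal P_\omega,\ w\Pi h^->0\Bigr\}$$
satisfy
$$\min_{\omega\in\Omega}S^\omega<-3t\quad\Longrightarrow\quad\min_{\omega\in\Omega_*}S^\omega<-2t+\log(2d).$$

*Proof.* For each $x$, either all the $u_\omega(x)$ vanish or their logarithms lie in an interval of length $Jt$. Split each such interval into $J$ equal parts. This divides $\Omega$ into at most $J^d$ classes, within which $u_{\omega'}\le e^tu_\omega$.

Put $\beta:=de^{-3t}$ and $z_\omega:=\underline U_\omega(h^+-2\beta h^-)$. For each class and each $x$, include in $\Omega_*$ a member of the class that minimises $z_\omega(x)$.

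Suppose that $S^\omega<-3t$. Choose $w$ and $\Pi$ with $w\Pi h^+<e^{-3t}w\Pi h^-$, and let $x$ maximise $w(x)[\Pi h^-](x)$. Then $w\Pi h^+<\beta\,w(x)[\Pi h^-](x)$, and therefore
$$wu_\omega+w(x)z_\omega(x)\le2\,w\Pi h^+-2\beta\,w(x)[\Pi h^-](x)<0.$$
Let $\omega'$ be the element selected for $x$ from the class of $\omega$, and put $\zeta:=\underline U_{\omega'}(e^{-t}h^+-2\beta h^-)$. We have $\zeta\le e^{-t}u_{\omega'}\le u_\omega$ and $\zeta(x)\le z_{\omega'}(x)\le z_\omega(x)$. Since $u_\omega\ge0$, it follows that $w\zeta<0$. Hence $S^{\omega'}<t+\log(2\beta)=-2t+\log(2d)$. ∎

The following lemma is the main step.

**Lemma 12.** Suppose that forgetting does not hold. Then there is some $\theta>0$ with the following property. For all $q\ge1$ and $\eta>0$, there are an experiment of length $q$ and a real number $r\le-\theta$ such that
$$\mathbb P\bigl(|R_0-r|\le2\eta\ \text{ and }\ |R_q-r|\le2\eta\bigr)\ge1-3\eta.\tag{6}$$

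*Proof.* **Step 1: long experiments.** There are $K,a>0$ such that $\varepsilon_n(K)>4a$ for infinitely many $n$. For each such $n$, choose the objects in Definition 1 so that the expectation exceeds $4a$. After possibly exchanging the two initial models,
$$\mathbb P\bigl(\underline{\mathbb E}_{\mathcal M'}[f\mid Y,v]-\underline{\mathbb E}_{\mathcal M}[f\mid Y,v]>2a\bigr)\ge a.$$
On this event, one of the at most $1/a$ multiples $\mu$ of $a$ in $(0,1]$ satisfies the hypothesis of Lemma 9.

Put $\epsilon:=a^2$ and $\theta:=-\log(1-a)$. We obtain arbitrarily long experiments in which
$$E:=\{-K\le R_0\le R_n\le-\theta\}$$
has probability at least $\epsilon$. Pass to a subsequence along which the average of the laws of $R_1,\dots,R_n$ converges weakly to a law $\pi$ on $[-\infty,\infty]$. All limits in $n$ are taken along this subsequence. The closed sets $I_\ell:=\{s:\sqrt\ell\le|s|\le\ell^2\}$ satisfy $\pi(I_\ell)\to0$ as $\ell\to\infty$.

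Now fix $q$, and assume without loss of generality that $\eta\le\epsilon/2$. Choose $C>0$ such that $\nu_x(O_C)\ge1-\eta/q$ for all $x$, and put
$$c:=\epsilon^2\eta^2/320,\qquad C_1:=2Cq,\qquad J:=\lceil Cq/c\rceil,\qquad N:=dJ^d.$$

**Step 2: resampling.** Independently for each $k$, define $Y'_k$ as follows. If $Y_k\notin O_C$, let $Y_k':=Y_k$. Otherwise, draw $Y'_k$ afresh from $\nu_{x_k}(\cdot\mid O_C)$.

Let $\ell$ be a large integer and $L:=q\ell$. Choose $m$ uniformly from $\{0,\dots,n-L\}$, independently of everything else. Divide the indices $m+1,\dots,m+L$ into $\ell$ consecutive *windows* of length $q$.

For $\omega\in\Omega:=\{0,1\}^\ell$, let $Y^\omega$ agree with $Y'$ on the windows $i$ with $\omega_i=1$, and with $Y$ elsewhere. Given $m$, each $Y^\omega$ has the same law as $Y$. Write $R_k^\omega$ for the corresponding value of $R_k$, and define
$$S^\omega:=R^\omega_{m+L},\qquad V_i:=\min\{S^\omega:\ \omega_j=0\text{ for all }j>i\}\quad(0\le i\le\ell).$$
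Thus $V_0=R_{m+L}$ and $V_0\ge\dots\ge V_\ell$. By (L), changing one coordinate of $\omega$ changes $S^\omega$ by at most $C_1$.

**Step 3: $V_\ell$ is not far below $V_0$.** For fixed $m$, apply Lemma 11 with $h=h_{m+L}$, $t=c\ell$ and $W=W_m$. Here $\mathcal P_\omega$ consists of the products $T_{m+1}G_{m+1}\cdots T_{m+L}G_{m+L}$ for the observations $Y^\omega$. The hypothesis holds because each of the $L$ likelihoods changes by a factor of at most $e^C$.

With a fixed rule for breaking ties, we obtain $\omega^1,\dots,\omega^N\in\Omega$, possibly with repetitions. These are measurable functions of the pairs $(Y_k,Y_k')$ with $k>m$.

Fix $j$. The sequence $(Y^{\omega^j}_k)_{k>m}$ is independent of $Y_1,\dots,Y_m$. Its law is dominated by the sum of the laws of the $2^\ell$ sequences $(Y_k^\omega)_{k>m}$. It therefore has a density $D\le2^\ell$ with respect to the law of $(Y_k)_{k>m}$. The observations after index $m+L$ are unchanged, so $D$ has conditional expectation one given them.

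We can thus apply Lemma 10 with $\xi_{m+L}:=D-1$. After averaging over $m$, it gives
$$\mathbb E\chi(S^{\omega^j})-\mathbb E\chi(V_0)\to0\qquad(n\to\infty)$$
for every bounded monotone $\chi$. The indicator of $I_\ell$ is a linear combination of such functions, and the law of $V_0$ converges to $\pi$. Consequently,
$$\limsup_n\ \mathbb P\bigl(\text{one of }V_0,S^{\omega^1},\dots,S^{\omega^N}\text{ lies in }I_\ell\bigr)\le(N+1)\pi(I_\ell).$$

Suppose that none of these variables lies in $I_\ell$, and that $|V_0|\le\ell^2$. Then $|V_0|<\sqrt\ell$. For large $\ell$, every $S^\omega$ is at least $-\sqrt\ell-C_1\ell\ge-\ell^2$, and so
$$S^{\omega^j}>-\sqrt\ell\ge-2c\ell+\log(2d)\qquad\text{for all }j.$$
Lemma 11 now gives $V_\ell\ge-3c\ell$. Since $V_0-V_\ell\le C_1\ell$ whenever $V_0$ is finite,
$$\limsup_n\ \mathbb E\bigl[V_0-V_\ell;\ |V_0|\le\ell^2\bigr]\le\sqrt\ell+3c\ell+C_1\ell(N+1)\pi(I_\ell).$$

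The number $N$ does not depend on $\ell$. We can therefore fix $\ell$ so large that the right-hand side is less than $4c\ell$ and $\ell^2\ge K+C_1$. For every large $n$, some $i\in\{1,\dots,\ell\}$ then satisfies
$$\mathbb E\bigl[V_{i-1}-V_i;\ |V_0|\le\ell^2\bigr]\le4c.\tag{7}$$

**Step 4: selecting a window.** Choose $\tau>0$ such that $|s|\le K+C_1\ell$ and $|\sigma(s')-\sigma(s)|\le\tau$ together imply $|s'-s|\le\eta$. Let
$$\Xi:=\max_\omega|\sigma(R_m^\omega)-\sigma(R^\omega_{m+L})|.$$
Lemma 8 gives $\sum_m|\sigma(R_m)-\sigma(R_{m+L})|\le L$, so $\mathbb E\,\Xi\le2^\ell L/(n-L+1)$. Fix $n$ so large that $\mathbb E\,\Xi\le c\tau$ and that (7) holds for some $i$.

Let $\mathcal G$ be generated by $m$ and the pairs $(Y_k,Y'_k)$ outside window $i$. Let $H$ be the event that $Y_k\in O_C$ throughout window $i$. Then $\mathbb P(H\mid\mathcal G)\ge1-\eta\ge\frac12$ and $\mathbb P(E\cap H)\ge\epsilon/2$. Hence
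$$F:=\{\mathbb P(E\cap H\mid\mathcal G)\ge\epsilon/4\}$$
has probability at least $\epsilon/4$.

On $E$ we have $|V_0|\le K$. By (L), it follows that $|V_0|\le K+C_1\le\ell^2$ on $F\cap H$. Using (7), we can fix a realisation of the variables generating $\mathcal G$ for which $F$ occurs and
$$\mathbb E\bigl[(V_{i-1}-V_i)\mathbb I_H+\Xi/\tau\bigm|\mathcal G\bigr]\le20c/\epsilon.\tag{8}$$
All remaining probabilities are conditional on this realisation.

Let $Z$ and $Z'$ be the restrictions of $Y$ and $Y'$ to window $i$. There is a function $\phi$ with $V_{i-1}=\phi(Z)$ and $V_i=\min\{\phi(Z),\phi(Z')\}$. Given $H$, the variables $Z$ and $Z'$ are independent and identically distributed, and $|\phi(Z)|\le K+C_1\ell$. Thus (8) gives
$$\mathbb E\bigl[|\phi(Z)-\phi(Z')|\bigm|H\bigr]\le80c/\epsilon.$$

On $E$ we have $\phi(Z)\le V_0\le-\theta$, so $\mathbb P(\phi(Z')\le-\theta\mid H)\ge\epsilon/4$. Some value $r\le-\theta$ of $\phi(Z')$ therefore satisfies
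$$\mathbb E\bigl[|\phi(Z)-r|\bigm|H\bigr]\le320c/\epsilon^2=\eta^2.$$
By Markov's inequality and (8), the three events $H$, $\{|\phi(Z)-r|\le\eta\}$ and $\{\Xi\le\tau\}$ occur together with probability at least $1-3\eta$.

**Step 5: the short experiment.** Let window $i$ consist of the indices $k+1,\dots,k+q$, and let $\Omega':=\{\omega:\omega_j=0\text{ for all }j\ge i\}$. Form an experiment with the same rate set and with the waiting times and path of this window. Its terminal function is $h_{k+q}$. Its initial model consists of the normalised elements of $\bigcup_{\omega\in\Omega'}W_k^\omega$, where $W_k^\omega$ is computed from $Y^\omega$. All these objects are fixed by our conditioning.

The observations of this experiment are $Z$, and its first and last statistics are
$$\widetilde R_0=\min_{\omega\in\Omega'}R_k^\omega,\qquad \widetilde R_q=\min_{\omega\in\Omega'}R^\omega_{k+q}.$$
Since $\phi(Z)=\min_{\omega\in\Omega'}R^\omega_{m+L}$, Lemma 8 shows that $\sigma(\widetilde R_0)$ and $\sigma(\widetilde R_q)$ are within $\Xi$ of $\sigma(\phi(Z))$. On the three events of Step 4, both statistics are therefore within $2\eta$ of $r$. ∎

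**Proof of Theorem 2.** We first check that $\varepsilon_n(\delta)\le\tanh(\delta/4)$. The inequalities $\kappa p\le p'\le\kappa e^\delta p$ are preserved under multiplication by a non-negative matrix. The odds $w(vf)/w(v(1-f))$ of corresponding vectors in (3) thus differ by a factor of at most $e^\delta$. The bound follows from $\sigma(s+\delta)-\sigma(s)\le\tanh(\delta/4)$.

Now suppose that forgetting does not hold. Fix $q$ and $\delta$, and take the experiment of Lemma 12 for a small $\eta$. Denote its initial model by $\mathcal M$ and its terminal function by $h$. Let $\mathcal M'$ consist of all mass functions that are $\delta$-close to an element of $\mathcal M$, and let $R_q'$ be the last statistic for $\mathcal M'$.

On the event in (6), there are $p\in\mathcal M$ and $\Pi=T_1G_1\cdots T_qG_q$ such that $a:=p\Pi h^+$ and $b:=p\Pi h^->0$ satisfy $a\le e^{r+3\eta}b$. Put
$$s:=p\min\{\Pi h^+,\Pi h^-\}.$$
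Since $h_0\le\Pi h$, we have $ph_0^+\le a-s$ and $ph_0^-\ge b-s$. The inequality $R_0\ge r-2\eta$ therefore gives $a-s\ge e^{r-2\eta}(b-s)$. Using $r\le-\theta$, we obtain
$$s\le\beta e^rb,\qquad\text{where }\ \beta:=\frac{e^{3\eta}-e^{-2\eta}}{1-e^{-\theta}}.$$

Multiply $p$ by $e^{-\delta}$ on the states where $\Pi h^+\ge\Pi h^-$. After normalisation, this gives an element of $\mathcal M'$. Hence
$$e^{R_q'}\le\frac{e^{-\delta}a+s}{b-s}\le e^r\,\frac{e^{3\eta-\delta}+\beta}{1-\beta}.$$
With probability at least $1-3\eta$, we thus have $R_q\ge r-2\eta$ and $R'_q\le r-\delta+o(1)$. The error term depends only on $\eta$, $\delta$ and $\theta$, and vanishes as $\eta\to0$.

Finally, let $f:=\mathbb I_{\{h\ge0\}}$ and $v:=e^{\delta/2-r}h^++h^-+\tau\mathbb I_{\{h=0\}}$. By (3), as $\tau\downarrow0$ the two updated lower expectations decrease to $\sigma(R_q-r+\delta/2)$ and $\sigma(R_q'-r+\delta/2)$. Apply bounded convergence and then let $\eta\to0$. This gives
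$$\varepsilon_q(\delta)\ge\sigma(\delta/2)-\sigma(-\delta/2)=\tanh(\delta/4).\qquad∎$$

## Appendix C. Proofs of the Results in Section 4

**Proof of Theorem 4.** Suppose that forgetting fails, and apply Lemma 12 with $q=1$. Put $A:=\{h_1\ge0\}$. Let $\mathcal C$ be the closure of the set obtained by normalising the non-zero vectors
$$x\mapsto[pT](x)\bigl(e^{-r}h_1^+(x)+h_1^-(x)\bigr),\qquad p\in\mathcal M,\ T\in\mathcal T_{t_1}.$$
For small $\eta$, this set is non-empty because $R_1$ takes finite values. By construction, $\underline P_{\mathcal C}(A\mid Y_1)=\sigma(R_1-r)$.

Let $\eta\to0$ along a sequence on which $A$ and $x_1$ are constant and $\mathcal C$ converges, in the Hausdorff metric, to a compact set $\mathcal C_*$. Since $g_y>0$, we have $\underline P_{\mathcal C}(A\mid y)\to\underline P_{\mathcal C_*}(A\mid y)$ for every $y$. By (6), the same functions converge to $\frac12$ in $\nu_{x_1}$-probability. As $\nu_{x_1}$ has a strictly positive density, $\underline P_{\mathcal C_*}(A\mid y)=\frac12$ almost everywhere. So the output model is not responsive. ∎

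**Proof of Theorem 5.** After a linear change of variables, $\Sigma$ is the identity. Then $g_y(x)$ is proportional to $\exp(\langle y,m_x\rangle-|m_x|^2/2)$.

*1 implies 2.* Suppose that $\underline P_{\mathcal C}(A\mid y)=\frac12$ almost everywhere, and hence everywhere by continuity. Some $p\in\mathcal C$ and $b\notin A$ then satisfy $p(b)>0$. By convex position, there is a vector $u$ with $\langle u,m_b\rangle>\langle u,m_x\rangle$ for all $x\ne b$. For $y=su$ and $s\to\infty$, the posterior of $p$ concentrates on $b$. Thus $\underline P_{\mathcal C}(A\mid su)\to0$, a contradiction.

*2 implies 3.* This is Theorem 4.

*3 implies 1.* Suppose that $m_b=\sum_{a\in A}\alpha_am_a$, where $b\notin A$ and the positive weights $\alpha_a$ sum to one. There is then a constant $\gamma$ such that $\prod_ag_y(a)^{\alpha_a}=e^{-\gamma}g_y(b)$ for all $y$.

Take $\mathcal Q=\{0\}$. Let $\mathcal M_s$ consist of the normalised vectors $w$ that are supported on $A\cup\{b\}$ and satisfy
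$$w(b)=1,\qquad w(a)=e^{s+n\gamma}\alpha_a\beta_a\quad(a\in A),$$
for some positive numbers $\beta_a$ with $\prod_a\beta_a^{\alpha_a}=1$. Write $\Lambda_x:=\prod_kg_{y_k}(x)$. By the inequality of arithmetic and geometric means, including its equality case, the lower posterior odds of $A$ are
$$\inf_\beta\frac{e^{s+n\gamma}\sum_a\alpha_a\beta_a\Lambda_a}{\Lambda_b}=\frac{e^{s+n\gamma}\prod_a\Lambda_a^{\alpha_a}}{\Lambda_b}=e^s,$$
whatever the observations. The models $\mathcal M_{\delta/2}$ and $\mathcal M_{-\delta/2}$ are $\delta$-close, so $\varepsilon_n(\delta)=\tanh(\delta/4)$ for every $n$. ∎

**Proof of Proposition 6.** Apply Lemma 9 with $a=0$ to both orderings of the initial models, and integrate over $\mu\in[0,1]$. This gives
$$\varepsilon_n(\delta)\le2\sup\mathbb P(|R_0|\le\delta),$$
where the supremum runs over experiments of length $n$.

Choose $C$ such that $\nu_x(O_C)\ge\frac34$ for all $x$, and such that $O_C$ meets each $O_A$ and $O'_A$ in a set of positive measure. Replace these events by their intersections with $O_C$.

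Put $A_k:=\{h_k\ge0\}$, which depends only on $Y_{k+1},\dots,Y_n$. If $A_k$ is empty or equal to $\mathcal X$, then $R_k$ is infinite, and we set $\xi_k:=0$. Otherwise, set
$$\xi_k:=\frac{\mathbb I_{O'_{A_k}}(Y_k)}{\nu_{x_k}(O'_{A_k})}-\frac{\mathbb I_{O_{A_k}}(Y_k)}{\nu_{x_k}(O_{A_k})}.$$
These variables satisfy the hypotheses of Lemma 10, with $L=1$ and a bound $B$ that depends only on the output model.

Let $M:=\delta+2C+\kappa$. Let $\chi$ increase linearly from $0$ to $1$ on $[-M,M]$ and be constant on either side. By (4), moving $Y_k$ from $O_{A_k}$ to $O'_{A_k}$ increases a finite $R_k$ by at least $\kappa$. Together with (L) and Lemma 8, this implies
$$\mathbb E\bigl[\chi(R_k)\xi_k\bigm|(Y_j)_{j\ne k}\bigr]\ge\frac{\kappa}{2M}\,\mathbb I_{\{|R_0|\le\delta,\ Y_k\in O_C\}}.$$
By Chebyshev's inequality, at least $n/2$ observations lie in $O_C$, except with probability at most $4/n$. Summing over $k$ and applying Lemma 10, we find
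$$\mathbb P(|R_0|\le\delta)\le\frac4n+\frac{16BM}{\kappa\sqrt n},$$
which proves the upper bound.

For Gaussian outputs, again take $\Sigma$ to be the identity. Affine independence provides a vector $u$ for which $\langle u,m_x\rangle-2\mathbb I_A(x)$ does not depend on $x$. Small balls around $0$ and $u$ then satisfy (4) with $\kappa=1$.

The lower bound uses Berk's (1966) phenomenon. Take $\mathcal Q=\{0\}$, a path that alternates between two states $a$ and $b$, $f=\mathbb I_{\{a\}}$ and $v=1$. Take precise initial models on $\{a,b\}$ with log-odds $0$ and $\delta$. The log-likelihood ratio $S_n$ of $a$ against $b$ is Gaussian, with bounded mean and variance $n|m_a-m_b|^2$. So $|S_n|\le1$ with probability of order $n^{-1/2}$. On this event, $\sigma(S_n+\delta)-\sigma(S_n)$ is bounded away from zero. ∎

## Appendix D. Proof of the Result in Section 5

**Proof of Theorem 7.** By translation, assume that $m_1=0$, and scale the likelihoods as $g_y(x)=\exp(ym_x-m_x^2/2)$. Put
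$$\beta:=m_2/m_3,\qquad\alpha:=1-\beta,\qquad\kappa:=m_3^2/2,\qquad\gamma:=\alpha\beta\kappa.$$
Then $g_y(1)^\alpha g_y(3)^\beta=e^{-\gamma}g_y(2)$. Choose $\lambda>0$ such that $\kappa+\lambda<m_4^2/2$.

**Step 1: the rate set.** The rows of $\mathcal Q$ range independently over the convex hulls of the following families. Here $u\in[0,1]$ and $u'\in[0,\kappa]$, and all other off-diagonal rates are zero.

| Row | Off-diagonal rates |
|---|---|
| 1 | $Q(1,3)=\lambda\beta u^2,\quad Q(1,4)=2\lambda\beta u(1-u)+u'$ |
| 2 | $Q(2,4)=\kappa_2:=\alpha\kappa+\lambda\alpha\beta+\gamma$ |
| 3 | $Q(3,1)=\lambda\alpha u^2,\quad Q(3,4)=2\lambda\alpha u(1-u)$ |
| 4 | $Q(4,1)=\alpha u,\quad Q(4,2)=u,\quad Q(4,3)=\beta u$ |

Consider the functions $h$ that satisfy
$$h(1),h(3)>0>h(2),\qquad h(4)=0,\qquad \Phi(h):=\frac{h(1)^\alpha h(3)^\beta}{|h(2)|}\ge1.$$
For positive $a$ and $b$, we have $\min_u\{(1-u)^2a+u^2b\}=ab/(a+b)$. Also, $\Phi(h)\ge1$ implies $\alpha h(1)+h(2)+\beta h(3)\ge0$. On this region, therefore,
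$$\underline Qh=\Bigl(-\kappa h(1)-\frac{\lambda\beta h(1)^2}{h(1)+h(3)},\ \ -\kappa_2h(2),\ \ -\frac{\lambda\alpha h(3)^2}{h(1)+h(3)},\ \ 0\Bigr).\tag{9}$$
The flow of this vector field preserves signs and increases $\log\Phi$ at the constant rate $\gamma$. It thus stays in the region, and coincides with $\underline T_th$.

Multiplication by $g_y$ decreases $\log\Phi$ by $\gamma$. Starting (1) from
$$h_n=f:=(e^\gamma,-1,e^\gamma,0),$$
we conclude that every $h_k$ lies in the region, with $\Phi(h_k)=e^\gamma$, whatever the observations.

**Step 2: the hidden process.** Take $u=\frac12$ and $u'=0$ in every row, and multiply the first row by $\tau\in(0,1]$. The first family contains the zero row, so this gives an irreducible $Q^*\in\mathcal Q$. Its stationary distribution $p$ is proportional to $(\pi_1/\tau,\pi_2,\pi_3,\pi_4)$, where $\pi$ is the stationary distribution for $\tau=1$.

Let $\eta:=\lambda\min\{\alpha,\beta\}/2$, and let $\bar m:=\sum_xp(x)m_x>0$ be the mean output. Fix $\tau$ so small that
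$$p(1)^\alpha p(3)^\beta\ge p(2),\qquad m_3\bar m<\eta,\qquad\kappa+\lambda+m_4\bar m<m_4^2/2.\tag{10}$$
The observations form a stationary ergodic sequence. By the inequality of arithmetic and geometric means,
$$ph_0\ge\bigl(p(1)^\alpha p(3)^\beta e^\gamma-p(2)\bigr)|h_0(2)|\ge0.$$
Hence $\underline{\mathbb E}_{\{p\}}[f\mid Y,1]\ge0$ for all observations.

**Step 3: $h_0(1)$ and $h_0(3)$ remain comparable.** Along (9), the quantity $s:=\log(h(1)/h(3))$ satisfies $\dot s=-\kappa+\lambda(\alpha-\sigma(s))$. Multiplication by $g_y$ adds $\kappa-m_3y$ to $s$.

The speed $|\dot s|$ is bounded. The term $\lambda(\alpha-\sigma(s))$ is at most $-\eta$ for large $s$, and at least $\eta$ for large $-s$. So there is a constant $C>0$ such that $s_k:=\log(h_k(1)/h_k(3))$ satisfies, for both choices of sign,
$$\pm s_{k-1}\le\max\{C,\ \pm(s_k-m_3Y_k)-\eta\}.$$
Since $s_n=0$, iteration gives
$$|s_0|\le C+\sup_{j\ge0}\Bigl(m_3\Bigl|\sum_{k=1}^jY_k\Bigr|-j\eta\Bigr).$$
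The right-hand side does not depend on $n$. It is almost surely finite, by (10) and the ergodic theorem.

**Step 4: the normalising constant.** Choose minimising rate matrices continuously along the flow from $g_{Y_k}h_k$ to $h_{k-1}$, with $u=0$ in row 4. Let $T_k$ be the solution matrix of the resulting linear equation. Comparing its Euler products with those defining $\underline T_1$ shows that $T_k\in\mathcal T_1$.

Under these rates, state 4 is absorbing and there are no transitions between $\{1,3\}$ and $\{2\}$. Hence
$$T_kG_kh_k=h_{k-1},\qquad T_kG_k|h_k|=|h_{k-1}|.$$
Define
$$\Lambda_k:=T_{k+1}G_{k+1}\cdots T_nG_n1,\qquad Z_k:=\prod_{j=k+1}^ng_{Y_j}(4),\qquad B_k:=1+\sum_{i=k}^{n-1}\sum_{x=1}^3\frac{Z_i}{|h_i(x)|}.$$
We claim that $\Lambda_k\le B_k|h_k|+Z_k\mathbb I_{\{4\}}$. This is clear for $k=n$. If it holds for $k$, then $\Lambda_{k-1}\le B_k|h_{k-1}|+Z_{k-1}$, which implies it for $k-1$. Since $Z_0\le B_0|h_0(2)|$, we obtain $\Lambda_0\le B_0\max|h_0|$.

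Put $\kappa_1:=\kappa+\lambda$ and $\kappa_3:=\lambda$. For $x\le3$, Equation (9) gives $|h_i(x)|\ge\prod_{j>i}e^{-\kappa_x}g_{Y_j}(x)$. We also have $\kappa_x+m_x^2/2\le\kappa+\lambda$. Therefore
$$\frac{Z_i}{|h_i(x)|}\le\exp\sum_{j=i+1}^nU_j^x,\qquad\text{where }\ U^x_j:=\kappa+\lambda-\tfrac12m_4^2+(m_4-m_x)Y_j.$$
By (10), each $U_j^x$ has negative mean. Extend the observations to a two-sided stationary sequence. Then $B_0$ is stochastically dominated, for every $n$, by
$$1+\sum_{x=1}^3\sum_{i\ge0}\exp\sum_{j=-i}^0U_j^x,$$
which is almost surely finite by the ergodic theorem.

**Step 5: the second initial distribution.** By Steps 3 and 4, there is a constant $K$ such that, for every $n$, both $|s_0|\le K$ and $B_0\le K$ hold with joint probability at least $0.99$. On this event, $\Phi(h_0)=e^\gamma$ implies $\max|h_0|\le e^{\gamma+K}|h_0(2)|$.

Choose a strictly positive $p'$ with $(1-p'(2))e^{\gamma+K}\le\frac14$. Then $p'h_0\le-\frac12|h_0(2)|$ on the same event. By (3),
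$$\underline{\mathbb E}_{\{p'\}}[f\mid Y,1]\le\frac{p'h_0}{p'\Lambda_0}\le-\frac{1}{2Ke^{\gamma+K}}=:-\epsilon.$$
Together with Step 2, this proves the theorem. ∎
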